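# When do robust non-redundant copulas exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multivariate models whose marginals are known up to a parameter vector and whose copula is unknown. A parametric copula family is robust if its pseudo maximum likelihood estimator (PMLE) recovers the marginal parameters whatever the true copula. It is non-redundant if the PMLE can improve on the estimators that use only the marginal scores. Finding a general class of families with both properties has been an open problem, which we solve for analytic marginals with fixed support. A regular, robust and non-redundant family exists if and only if at least two marginals are generated by finite-dimensional Lie groups. When no quantile is known in advance, such a marginal is a transformed location-scale model or belongs to one exceptional type. For these marginals, any copula with a Lipschitz log-density becomes robust after adding at most three parameters per marginal. The resulting PMLE is $\sqrt N$-consistent uniformly over all true copulas, and it reaches the semiparametric efficiency bound when the family contains the truth. For gamma, beta and Student-t marginals with all parameters unknown, the only regular robust family is the independence copula.

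## 1 Introduction

Let $Y=(Y_1,\ldots,Y_m)$ have marginal densities $f_j(y_j;\beta)$ and distribution functions $F_j(y_j;\beta)$, where $\beta$ is finite-dimensional. The aim is to estimate $\beta$ from $N$ independent copies of $Y$ when nothing is known about the dependence. A common practice is to pick a parametric family of copula densities $c_\gamma$ and to maximize, over $\beta$ and $\gamma$, the likelihood based on

$$\ln h(y;\beta,\gamma)=\sum_{j=1}^m\ln f_j(y_j;\beta)+\ln c_\gamma\big(F_1(y_1;\beta),\ldots,F_m(y_m;\beta)\big).\tag{1}$$

This is the PMLE. The choice $c_\gamma\equiv1$ gives the quasi-MLE (QMLE), which is consistent under any dependence but generally inefficient. Other choices can be much more precise, but a wrong copula usually makes them inconsistent.

Prokhorov and Schmidt (2009) call a copula robust if it avoids this inconsistency, and redundant if it adds no precision to the marginal scores. They show that radially symmetric copulas are robust for estimating means, provided the true distribution is radially symmetric too. Medovikov, Panchenko and Prokhorov (2024) list the search for a general class of robust non-redundant copulas as unresolved. They go around it with a Bernstein sieve, whose dimension grows with $N$ and exponentially with $m$. Peng and Schick (n.d.) improve on the marginal estimators in the bivariate case. Neither paper says whether a fixed parametric copula family could do the job.

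We show that the answer depends on the marginals alone. Changing $\beta$ moves the uniform variable $F_j(Y_j;\beta)$ by an increasing map of $(0,1)$. Call marginal $j$ a *group marginal* if these maps are generated by a finite-dimensional Lie algebra. Our main result, Theorem 3, has two halves.

The negative half says that a robust family must leave every non-group marginal independent of all other variables. This holds however many parameters the family has, and even if robustness is required only against small smooth departures from the family. The positive half says that group marginals admit a large class of robust families, including non-redundant ones. The marginals in the reported simulations of Medovikov et al. (2024) fall under the positive half. Those in their Value-at-Risk application fall under the negative half.

The negative half is in the spirit of Gouriéroux, Monfort and Trognon (1984), who characterize the pseudo-likelihoods that are consistent for a mean. Battey and Reid (2024) give general conditions for consistency under a misspecified nuisance component. Our argument bounds the dimension of a Lie algebra by the number of copula parameters plus $m+1$. It then uses the classification of finite-dimensional algebras of vector fields on the line (Lie, 1880; Olver, 1995). Brillinger (1963) used Lie theory to recognize invariant statistical models.

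The positive half combines two existing ideas. One is to hold the odds ratios fixed while the marginals vary (Csiszár, 1975; Holland and Wang, 1987; Sei and Yano, 2024). Parametrizations of this kind are known to protect estimates of marginal means (Zhao, Prentice and Self, 1992; Fitzmaurice and Laird, 1993). They do not usually have the form (1), because the implied copula changes with $\beta$. The other is to enlarge a pseudo-likelihood by a group of transformations (Newey and Steigerwald, 1997; Gouriéroux, Monfort and Zakoïan, 2019). There the group parameters absorb the bias, and the location and scale of the errors are not recovered. In our construction all of $\beta$ is recovered.

Section 2 contains the construction and the theorems. Sections 3 and 4 apply them to location-scale marginals and to marginals with shape parameters. Section 5 concludes. Proofs for Section 2 are in the Appendices.

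## 2 Robust Copulas

Let $B\subset\mathbb R^p$ be open and connected, and let $\beta_o\in B$ be the true value. The marginals may share parameters. Marginal $j$ lives on a fixed open interval $\mathcal Y_j$, and $\mathcal Y=\prod_j\mathcal Y_j$. Write $s_j=\partial_\beta\ln f_j$ for its score and $I_j(\beta)$ for its information matrix. The Kullback–Leibler divergence is $KL(h,\tilde h)=\int h\ln(h/\tilde h)$. A function is *additive* if it has the form $\sum_ja_j(y_j)$, and $\mathcal A$ is the space of such functions.

**Assumptions**

**A1** (smoothness) Each $F_j$ is real analytic on $\mathcal Y_j\times B$, has $f_j>0$ there, and is not constant in $\beta$.

**A2** (identification and moments) The $m$ marginals together identify $\beta$. Each $I_j$ is continuous and $\sum_jI_j$ is positive definite. The map $\beta\mapsto f_j(\cdot\,;\beta)\in L^1$ is twice continuously differentiable. For compact $B_0\subset B$, the function $\sup_{\beta\in B_0}(|s_j|+|\partial_\beta s_j|)$ is square integrable under every member of marginal model $j$.

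### 2.1 Raked Densities

Let $\mathbb K$ be the Banach algebra of Borel functions on $\mathcal Y$ with finite norm
$$\|\kappa\|=\sup|\kappa|+\sum_j\sup_{y_{-j}}TV\big(\kappa(\cdot,y_{-j})\big),$$
where $TV$ is total variation in $y_j$. We call its elements kernels. Raking, or iterative proportional fitting, rescales $e^\kappa$ by functions of one variable until it has prescribed marginals.

**Lemma 1.** *For $\kappa\in\mathbb K$ and positive densities $f=(f_1,\ldots,f_m)$, there is a unique additive $A=\sum_ja_j\in\mathbb K$ such that*
$$\int e^{\kappa+A}\prod_{l\ne j}f_l\,dy_{-j}=1\qquad\text{for all }j\text{ and }y_j.\tag{2}$$
*The map $(\kappa,f)\mapsto A$ is infinitely differentiable with respect to the norms of $\mathbb K$ and $L^1$. On $\|\kappa\|\le L$, this map and each of its derivatives are bounded uniformly in $f$.*

Carlier and Laborde (2020) prove a result of this type in $L^\infty$. We adapt their implicit function argument to the norms needed here.

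With the marginals $f_j(\cdot\,;\beta)$ we obtain the *raked density*
$$h_{\beta,\kappa}(y)=\exp\{\kappa(y)+A_{\beta,\kappa}(y)\}\prod_jf_j(y_j;\beta).$$
The function $\ln(h_{\beta_o,\kappa}/h_{\beta,\kappa})$ is additive, so its mean does not depend on the copula. Hence every distribution $P$ with marginals $f_j(\cdot\,;\beta_o)$ satisfies
$$E_P\ln\frac{h_{\beta_o,\kappa}}{h_{\beta,\kappa}}=KL(h_{\beta_o,\kappa},h_{\beta,\kappa})\ge\frac1m\sum_jKL\big(f_j(\cdot\,;\beta_o),f_j(\cdot\,;\beta)\big).\tag{3}$$
The equality is a form of the Pythagorean identity of Csiszár (1975). The inequality holds because passing to a marginal cannot increase the divergence.

### 2.2 Group Marginals

The effect of $\beta_q$ on $U_j=F_j(Y_j;\beta)$ is described by the vector field
$$v_{jq}(u;\beta)=\frac{\partial F_j}{\partial\beta_q}\big(F_j^{-1}(u;\beta);\beta\big),\qquad0<u<1.$$
Let $\mathfrak g_j$ be the smallest linear space that contains these fields, for all $q$ and $\beta$, and is closed under the bracket $[v,w]=vw'-wv'$. Marginal $j$ is a **group marginal** if $\mathfrak g_j$ is finite-dimensional. Let $M$ be the set of indices of the group marginals.

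The common zeros of $\mathfrak g_j$ are the levels $u$ at which $F_j^{-1}(u;\beta)$ does not depend on $\beta$. We call these *known quantiles*. A *lifted Möbius map* is an increasing homeomorphism $g$ of $\mathbb R$ with
$$\tan g(x)=\frac{a\tan x+b}{c\tan x+d},\qquad ad-bc=1.$$
It satisfies $g(x+\pi)=g(x)+\pi$. The next statement is Lie's classification in the global form that we need.

**Proposition 1.** *Assume A1.*

*(a) If $j\in M$, then $d_j=\dim\mathfrak g_j\le3$, and $\mathfrak g_j$ generates a Lie group $G_j$ of increasing diffeomorphisms of $(0,1)$. This group is diffeomorphic to $\mathbb R^{d_j}$ and contains all maps $F_j(\cdot\,;\beta)\circ F_j^{-1}(\cdot\,;\tilde\beta)$.*

*(b) A marginal with no known quantile is a group marginal if and only if*
$$F_j(y;\beta)=H\big(g_\beta(T(y))\big)\tag{4}$$
*for fixed increasing analytic diffeomorphisms $T:\mathcal Y_j\to\mathbb R$ and $H:\mathbb R\to(0,1)$, where the maps $g_\beta$ are all affine or all lifted Möbius.*

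We can now define our class of copulas. A *seed* is a collection of uniformly bounded, uniformly Lipschitz functions $\kappa_\alpha$ on $[0,1]^m$ that depend only on the coordinates in $M$. Let $G=\prod_{j\in M}G_j$ act coordinatewise, and put
$$c_{\alpha,g}(u)=\exp\Big\{\kappa_\alpha(gu)+\sum_ja_j(u_j;\alpha,g)\Big\},\qquad g\in G,\tag{5}$$
where the $a_j$ come from raking to uniform marginals. If $\kappa_\alpha$ is the log-density of a copula, the identity element of $G$ returns that copula. So (5) enlarges a given family by at most $3|M|$ parameters.

### 2.3 Robustness and Asymptotic Properties

A *working model* is a family of densities $h(\cdot\,;\beta,\gamma)$, $\gamma\in\Gamma\subset\mathbb R^k$, with marginals $f_j(\cdot\,;\beta)$. The copula model (1) is the leading case. For a true distribution $P$ with marginals $f_j(\cdot\,;\beta_o)$, let
$$Q(\beta,\gamma)=E_P\ln\{h(Y;\beta,\gamma)/\bar h(Y)\},$$
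where $\bar h$ is any fixed positive function that makes $Q$ well defined with a finite supremum. The model is **robust at $P$** if
$$\sup_\gamma Q(\beta,\gamma)\le\sup_\gamma Q(\beta_o,\gamma)\qquad\text{for all }\beta.$$
It is **robust** if this holds for every $\beta_o$ and every such $P$. When the inequality fails, $\beta_o$ is not a pseudo-true value, and the PMLE is inconsistent under the conditions of White (1982).

The QMLE and the GMM estimator of Prokhorov and Schmidt (2009) have influence functions of the form
$$\varphi=\sum_j\Omega_js_j,\qquad\sum_j\Omega_jI_j=\mathrm{Id},\tag{6}$$
with constant matrices $\Omega_j$. A model is **non-redundant** if, at some member, the asymptotic variance of its PMLE is smaller than $\mathrm{Var}\,\varphi$ for every such $\varphi$. Smaller means that the difference is positive semidefinite and not zero.

An impossibility theorem needs some restriction on what counts as a parametric family, since a single curve can be dense among all copulas. We impose the following on an arbitrarily small part of the parameter space.

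**Assumption A3** (regular working model) There is a nonempty open set $W=B_1\times\Gamma_1\subset\mathbb R^{p+k}$, contained in $B\times\Gamma$, such that $\ln h$ is $C^\infty$ on $\mathcal Y\times W$ and, at each $(\beta,\gamma)\in W$:

(i) the $k$ components of $\partial_\gamma\ln h$ are linearly independent functions of $y$;

(ii) if $\gamma_n\in\Gamma$ and $h(\cdot\,;\beta,\gamma_n)\to h(\cdot\,;\beta,\gamma)$ in $L^1$, then $\gamma_n\to\gamma$;

(iii) $KL\big(h(\cdot\,;\beta,\gamma),h(\cdot\,;\beta+t,\gamma)\big)=o(|t|)$.

These are weak versions of nonsingular information, identification and a zero-mean score. The value $k=0$, a single fixed copula, is allowed.

Let $\phi$ be smooth and compactly supported in $\mathcal Y$, with all univariate marginals equal to zero. For small $\epsilon$, the function $h(\cdot\,;\beta_o,\gamma_o)+\epsilon\phi$ is a density with unchanged marginals. The model is **locally robust** if, for each $(\beta_o,\gamma_o)\in W$ and each such $\phi$, it is robust at this density for some sequence $\epsilon\downarrow0$. Every robust model satisfying A3 is locally robust.

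The first theorem shows that raking is, locally, the only way to obtain robustness.

**Theorem 1.** *If a working model satisfies A3 and is locally robust, then at each point of $W$*
$$\partial_{\beta_q}\ln h\in\mathrm{span}\{\partial_{\gamma_1}\ln h,\ldots,\partial_{\gamma_k}\ln h\}+\mathcal A,\qquad q=1,\ldots,p.\tag{7}$$
*Near each point of an open dense subset of $W$, there is a change of nuisance parameter $\alpha=\alpha(\beta,\gamma)$ after which $\ln h=\kappa(y;\alpha)+\sum_ja_j(y_j;\beta,\alpha)$.*

The second theorem shows that raking gives much more than local robustness. Let $\mathcal K\subset\mathbb K$ be bounded, and let $B_0\subset B$ be compact and convex with $\beta_o$ in its interior. Let $(\hat\beta,\hat\kappa)$ be a measurable choice that maximizes $\sum_{i\le N}\ln h_{\beta,\kappa}(\mathbf y_i)$ over $B_0\times\mathcal K$ to within $1/N$. Put
$$S_\kappa=\partial_\beta\ln h_{\beta,\kappa}\big|_{\beta=\beta_o},\qquad\mathcal I_\kappa=\int S_\kappa S_\kappa'\,h_{\beta_o,\kappa}.$$
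Call $\kappa_*\in\mathcal K$ *pseudo-true* if $Q(\beta_o,\kappa_n)\to\sup_{\mathcal K}Q(\beta_o,\cdot)$ implies $h_{\beta_o,\kappa_n}\to h_{\beta_o,\kappa_*}$ in $L^1$.

**Theorem 2.** *Assume A1–A2, and let $P$ be any distribution with marginals $f_j(\cdot\,;\beta_o)$.*

*(a) $E_P|\hat\beta-\beta_o|\le C/\sqrt N$, where $C$ depends neither on $N$ nor on the copula of $P$.*

*(b) If $\mathcal K$ is $P$-Glivenko–Cantelli and has a pseudo-true element $\kappa_*$, then*
$$\sqrt N(\hat\beta-\beta_o)\Rightarrow N\big(0,\ \mathcal I_{\kappa_*}^{-1}E_P[S_{\kappa_*}S_{\kappa_*}']\,\mathcal I_{\kappa_*}^{-1}\big).$$

*(c) If $P$ has density $h_{\beta_o,\kappa_*}$ with $\kappa_*\in\mathcal K$, then $\kappa_*$ is pseudo-true and the variance in (b) is $\mathcal I_{\kappa_*}^{-1}$. This is the efficiency bound of the model with an unrestricted copula.*

In part (a), $P$ need not have a density and $\hat\kappa$ need not converge. We now return to the copula form (1) and state the main result.

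**Theorem 3.** *Assume A1–A2. A robust non-redundant copula family satisfying A3 exists if and only if at least two marginals are group marginals. More precisely:*

*(a) Let a copula family satisfy A3 and be locally robust. For each $j\notin M$ and $\gamma\in\Gamma_1$, the variable $U_j$ is independent of the other coordinates under $c_\gamma$. If $|M|\le1$, the family consists of the independence copula alone.*

*(b) Every family (5) is robust. Its joint densities (1) are exactly the raked densities $h_{\beta,\kappa}$, $\kappa\in\mathcal K$, for a bounded set $\mathcal K$ that does not depend on $\beta$ and is Glivenko–Cantelli for every $P$. Thus Theorem 2 applies to its PMLE.*

*(c) If $|M|\ge2$, some family (5) with at most $3|M|$ parameters satisfies A3, is non-redundant, and leaves no $U_j$ with $j\in M$ independent of the other coordinates.*

**Proof.** See Appendix C for Theorems 1–3.

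## 3 Location-Scale Marginals

The affine case of (4) covers the normal, logistic, Cauchy and Gumbel models, and the Student-t model with known degrees of freedom. With $T=\ln$ it covers the exponential, Weibull, lognormal and log-logistic models. At most two added parameters per marginal are then needed.

For an exponential marginal with mean $\mu$, the field is $(1-u)\ln(1-u)/\mu$, and the group consists of the maps $u\mapsto1-(1-u)^\lambda$. Take as seed the log-density of the Plackett copula $c^{Pl}_\alpha$, with $\alpha$ in a compact subset of $(0,\infty)$. Then (5) is the three-parameter family
$$c(u_1,u_2)=c^{Pl}_\alpha\big(1-(1-u_1)^{\lambda_1},\,1-(1-u_2)^{\lambda_2}\big)\,e^{a_1(u_1)+a_2(u_2)}.$$
Its PMLE is $\sqrt N$-consistent under every copula, and reaches the semiparametric bound under every Plackett copula in the chosen range. Exponential marginals with a Plackett copula form the design of Table 1 in Medovikov et al. (2024). They put the bound for the first mean at 0.1797, against 0.2500 for the QMLE, and approach it with a sieve of 81 elements. Asymptotically, three parameters suffice.

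The added parameters cannot in general be dropped.

**Corollary 1.** *Let $m=2$ and $F_j=H_j((y-\mu_j)/\sigma_j)$, with four free parameters and A1 in force. If a one-parameter copula family satisfies A3 and is locally robust, then for $\gamma\in\Gamma_1$*
$$\ln c_\gamma(u)=\theta(\gamma)H_1^{-1}(u_1)H_2^{-1}(u_2)+a_1(u_1;\gamma)+a_2(u_2;\gamma).$$

**Proof.** Use the coordinates $x_j=H_j^{-1}(u_j)$ and put $\omega=\partial_1\partial_2\ln c_\gamma$. By (7), the functions $\partial_1\ln c_\gamma$ and $x_1\partial_1\ln c_\gamma$ are linearly dependent modulo $\mathcal A$. So $\partial_1\{v(x_1)\omega\}=0$ for some nonzero affine $v$. If $v$ has a zero, then $\omega\equiv0$. Otherwise $v$ is constant. In both cases $\omega$ is free of $x_1$. By symmetry it is free of $x_2$, hence constant. ∎

Among these marginals, then, the Gaussian copula can be regular and robust only when both $H_j$ are normal. A one-parameter family with bounded log-densities, such as the Frank or Plackett family, never can.

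## 4 Application: Marginals with Shape Parameters

**Corollary 2.** *The following are not group marginals: any marginal whose information matrix has rank at least four at some $\beta$; the Student-t model with unknown location, scale and degrees of freedom; the two-parameter gamma model; and the two-parameter beta model.*

**Proof.** Rank four gives four linearly independent fields, which Proposition 1(a) excludes.

Each of the other three models has a field without zeros, exhibited below, so it has no known quantile. Each also has two distribution functions that meet exactly once:

- For the t model, change only the scale.
- For the beta model, take Beta(1,1) and Beta(2,2).
- For the gamma model, take two members with the same median. Their log-density ratio $a\ln y+by+c$ has at most two zeros, so Rolle's theorem allows only one meeting point.

In the Möbius case of (4), the set of meeting points is periodic in $T(y)$, hence empty or infinite. Only the affine case remains. There, all fields without zeros are proportional.

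For the beta model at $(1,1)$, the fields are $u\ln u$ and $-(1-u)\ln(1-u)$. They have no zeros and are not proportional.

For a model $H_\nu(y-\mu)$ with shape $\nu$, the location fields $-1/(H_\nu^{-1})'$ have no zeros. They are proportional only if all $H_\nu$ agree up to location and scale. This fails for the t model, whose tail index varies with $\nu$. It also fails for the logarithm of a gamma variable, whose skewness varies with the shape. Taking logarithms does not change the fields, so the gamma model is covered. ∎

The Value-at-Risk application of Medovikov et al. (2024) uses three-parameter t marginals for returns and volume, and a beta marginal for volatility. So $M$ is empty, and independence is the only robust copula family satisfying A3.

In particular, no Bernstein copula of fixed order $J\ge2$ is robust there. This family satisfies A3 at strictly positive weights. Conditions (i) and (ii) hold because the density is an injective affine function of the free weights. Condition (iii) holds because the log-density is smooth on the closed cube and $|\partial_\beta F_j|\le\|\partial_\beta f_j\|_1$, so the divergence is differentiable at its minimum. Within the form (1), a growing number of parameters is therefore necessary.

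There is a remedy outside that form. Theorem 2 does not require group marginals. One may fix a reference value $\beta_*$ and rake the kernels $\kappa_\alpha(F_1(y_1;\beta_*),\ldots,F_m(y_m;\beta_*))$, for any uniformly bounded and Lipschitz $\kappa_\alpha$, to the marginals at $\beta$. This gives a robust parametric likelihood whose copula depends on $\beta$. The obstruction in Theorem 3 thus comes from requiring the same set of copulas at every $\beta$.

## 5 Concluding Remarks

Robustness forces a copula family to absorb every distortion of the uniform variables that a wrong $\beta$ can produce. Finitely many parameters can do this exactly when the distortions generate a Lie group, and such a group has dimension at most three here. This explains why robust copulas have appeared to be specific to each problem: the group is determined by the marginals.

Three limits should be noted. The classification concerns analytic marginals with fixed support, so it does not cover discrete data. The distribution theory uses bounded kernels, which excludes tail dependence from the working copula, though not from the true one. Finally, efficiency is guaranteed only at members of the working family. Elsewhere the PMLE remains $\sqrt N$-consistent but need not improve on the QMLE.

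## Appendix A. Proof of Lemma 1

Here $C$ denotes constants that depend only on $L$ and $m$. Let $\mathbb V$ be the product over $j$ of the spaces of functions of bounded variation on $\mathcal Y_j$ modulo constants. For $a\in\mathbb V$, define $\Phi(a,\kappa,f)\in\mathbb V$ by
$$\Phi_j=a_j+\ln\int\exp\Big(\kappa+\sum_{l\ne j}a_l\Big)\prod_{l\ne j}f_l\,dy_{-j}.$$
The equation $\Phi=0$ is equivalent to (2) once a normalizing constant is added to $\sum_ja_j$. The map $\Phi$ is composed of the exponential in a Banach algebra, a bounded multilinear map, and the logarithm of a function bounded away from zero. So it is smooth near any point where $f$ consists of densities. At such points its derivatives are bounded in terms of $\|a\|$ and $\|\kappa\|$.

*Bound on solutions.* If $\Phi=0$, then up to a constant $a_j=-\ln\int e^\kappa\,d\mu(y_{-j})$ for a probability measure $\mu$. Hence $TV(a_j)\le Le^{2L}$. The ratio $\rho=e^{\kappa+A}$ integrates to one against $\prod_jf_j$, so $\|\ln\rho\|\le C$.

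*The linearization.* At a solution, put $h=\rho\prod_jf_j$. The derivative of $\Phi$ in $a$ is
$$(\mathcal Tb)_j=E_h\Big[\sum_lb_l(Y_l)\,\Big|\,Y_j\Big].\tag{8}$$
On $\mathbb H=\prod_j(L^2(f_j)/\mathbb R)$, this operator is bounded and self-adjoint. Since $\rho\ge1/C$,
$$\langle\mathcal Tb,b\rangle=\mathrm{Var}_h\sum_lb_l\ge C^{-1}\sum_l\mathrm{Var}\,b_l.$$
So $\|\mathcal T^{-1}\|\le C$ on $\mathbb H$. Since $\|\rho\|\le C$, the operator $\mathcal T-\mathrm{Id}$ maps $\mathbb H$ into $\mathbb V$ with norm at most $C$. For $r\in\mathbb V$, the unique solution of $\mathcal Tb=r$ in $\mathbb V$ is therefore
$$b=r-(\mathcal T-\mathrm{Id})\mathcal T^{-1}r,$$
with the inverse taken in $\mathbb H$. Thus $\|\mathcal T^{-1}\|\le C$ on $\mathbb V$ too.

The implicit function theorem now gives local smoothness. Repeated differentiation of $\Phi=0$ gives the uniform bounds. The normalizing constant inherits both properties.

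*Existence.* Follow the kernels $t\kappa$ from $t=0$, where $a=0$. The solution continues locally and has a bounded derivative in $t$, so it extends to $t=1$.

*Uniqueness.* Two solutions $h$ and $\tilde h$ have equal marginals and a bounded additive log-ratio. Hence $\int(h-\tilde h)\ln(h/\tilde h)=0$. They agree almost everywhere, and then everywhere by (2). ∎

## Appendix B. Proof of Proposition 1

Drop the index $j$ and suppose $d=\dim\mathfrak g<\infty$. By A1, $d\ge1$, and the set $Z$ of common zeros is discrete. Let $J$ be a component of $(0,1)\setminus Z$.

*Dimension.* Fix $u\in J$. By analyticity, the nonzero elements of $\mathfrak g$ have exactly $d$ distinct orders of vanishing at $u$, and one of these is $0$. The bracket of fields of orders $a\ne b$ has order $a+b-1$. Bracketing with a field of order $0$ shows that the orders are $0,\ldots,d-1$. For $d\ge2$, bracketing the two highest gives $2d-4\le d-1$. So $d\le3$.

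*Normal forms.* In each case we find $e\in\mathfrak g$ without zeros in $J$, take $e>0$, and use the coordinate $x=\int du/e(u)$, in which $e=1$.

- If $d=1$, then $\mathfrak g=\mathrm{span}\{1\}$.
- If $d=2$, let $e$ span $[\mathfrak g,\mathfrak g]$. At each $u\in J$ it is a bracket of fields of orders $0$ and $1$, so it does not vanish. For $w\in\mathfrak g$, $w'=[e,w]$ is constant. Hence $\mathfrak g=\mathrm{span}\{1,x\}$.
- If $d=3$, brackets attain the orders $0,1,2$, so $[\mathfrak g,\mathfrak g]=\mathfrak g$. Then $\mathfrak g$ is $\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{so}(3)$. The fields vanishing at $u$ form a two-dimensional subalgebra, which excludes $\mathfrak{so}(3)$. Choose $e$ such that $[e,\cdot]$ has eigenvalues $0,\pm2i$. If $e(u)=0$, this operator would preserve the flag defined by the orders of vanishing at $u$, and its eigenvalues would be real. So $e$ has no zeros in $J$. Every $w\in\mathfrak g$ solves $w'''+4w'=0$, and $\mathfrak g=\mathrm{span}\{1,\cos2x,\sin2x\}$.

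*The range of $x$.* Along a smooth path $\beta(t)$, the maps $\tau_t=F(\cdot\,;\beta(t))\circ F^{-1}(\cdot\,;\beta(0))$ satisfy
$$\dot\tau_t=\sum_q\dot\beta_q(t)\,v_q(\tau_t;\beta(t)).\tag{9}$$
They are increasing bijections that fix $Z$, so they map $J$ onto itself. In the coordinate $x$, the normal forms extend (9) to a flow on all of $\mathbb R$. This flow must fix any finite endpoint of $x(J)$, for every path. All generators, and hence all of $\mathfrak g$, would vanish at that endpoint. But $e=1$ does not. So $x(J)=\mathbb R$.

*The group.* Every field in $\mathfrak g$ is now complete on each $J$ and vanishes on $Z$, so it is complete on $(0,1)$. A finite-dimensional Lie algebra of complete vector fields integrates to a smooth action of the corresponding simply connected Lie group $G$ (Palais, 1957).

On each $J$, the normal forms identify this action with that of the translations, the increasing affine maps, or the lifted Möbius maps. These groups act faithfully and are diffeomorphic to $\mathbb R^d$. By (9), $\tau_t\in G$, and $B$ is path connected. This proves (a).

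If $Z$ is empty, we obtain (4) with $H=x^{-1}$ and $T=x\circ F(\cdot\,;\beta_*)$ for any fixed $\beta_*$.

Conversely, assume (4). An affine or lifted Möbius map is a smooth function of its values at three nearby points, so $g_\beta$ is smooth in $\beta$. In the coordinate $H^{-1}(u)$, the fields are $\partial_{\beta_q}g_\beta\circ g_\beta^{-1}$. They lie in one of the algebras above. ∎

## Appendix C. Proofs of the Theorems

### C.1 Proof of Theorem 1

Suppose that (7) fails for some $q$ at $(\beta_o,\gamma_o)\in W$. Write $h_\gamma=h(\cdot\,;\beta_o,\gamma)$ and $h_*=h_{\gamma_o}$.

*Step 1: the perturbation.* Let $\mathcal D$ be the span of the functions $\partial_i\partial_j\chi$ with $i\ne j$ and $\chi\in C_c^\infty(\mathcal Y)$. Its elements have zero marginals. A smooth function integrates to zero against $\mathcal D$ exactly when its mixed second derivatives vanish, that is, when it is additive.

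A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. The failure of (7) therefore gives $\phi\in\mathcal D$ such that, at $(\beta_o,\gamma_o)$,
$$\int\phi\,\partial_\gamma\ln h=0,\qquad\int\phi\,\partial_{\beta_q}\ln h=1.\tag{10}$$
The function $z=\phi/h_*$ is bounded. Let $P$ have density $h_*(1+\epsilon z)$, where $\epsilon>0$ and $\epsilon|z|\le1/2$. Take $\bar h=h_*$, so that $Q(\beta_o,\gamma_o)=0$.

*Step 2: $\gamma_o$ is a global maximizer at $\beta_o$.* Put $R(\gamma)=\int zh_\gamma$. We claim that
$$|R(\gamma)|\le C\|h_\gamma-h_*\|_1^2\qquad\text{for all }\gamma\in\Gamma.\tag{11}$$
We have $R(\gamma_o)=\int\phi=0$, and the gradient of $R$ vanishes at $\gamma_o$ by (10). So $R(\gamma)=O(|\gamma-\gamma_o|^2)$. By A3(i), the components of $\partial_\gamma h$ are linearly independent on some compact box. Thus $\|h_\gamma-h_*\|_1\ge c|\gamma-\gamma_o|$ near $\gamma_o$, for some $c>0$. Outside that neighborhood, $\|h_\gamma-h_*\|_1$ is bounded away from zero by A3(ii), while $|R|\le\sup|z|$. This proves (11).

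Let $r=h_\gamma/h_*$ and $\Psi(r)=r-1-\ln r\ge0$. By Pinsker's inequality,
$$\begin{aligned}Q(\beta_o,\gamma)&=\epsilon R(\gamma)-\int h_*(1+\epsilon z)\Psi(r)\\&\le\epsilon R(\gamma)-\tfrac12KL(h_*,h_\gamma)\\&\le(\epsilon C-\tfrac14)\|h_\gamma-h_*\|_1^2.\end{aligned}$$
So $\sup_\gamma Q(\beta_o,\gamma)=0$ for all small $\epsilon$.

*Step 3: $\beta_o$ is not a maximizer.* Let $\beta_t$ be $\beta_o$ with $t$ added to coordinate $q$. By A3(iii) and (10),
$$Q(\beta_t,\gamma_o)=-KL\big(h_*,h(\cdot\,;\beta_t,\gamma_o)\big)+\epsilon\int\phi\ln\frac{h(\cdot\,;\beta_t,\gamma_o)}{h_*}=\epsilon t+o(t).$$
This is positive for small $t>0$. Robustness thus fails for all small $\epsilon$, a contradiction. This proves (7).

*Step 4: the local form.* Let $n$ be the dimension of the span of the $\gamma$-scores modulo $\mathcal A$. It is bounded and lower semicontinuous, so it is locally constant on an open dense subset of $W$.

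At a point of that subset, choose a vector $\Lambda$ of $n$ functionals $w\mapsto\partial_i\partial_jw(y)$, $i\ne j$, such that $\partial_\gamma\Lambda(\ln h)$ has rank $n$. Nearby, any element of the right side of (7) that is annihilated by $\Lambda$ is additive. Let $\alpha$ consist of $\Lambda(\ln h)$ and $k-n$ coordinates of $\gamma$, chosen so that $(\beta,\alpha)$ are local coordinates.

At fixed $\alpha$, each $\beta$-derivative of $\ln h$ belongs to the right side of (7) and is annihilated by $\Lambda$. So it is additive. Integration in $\beta$ finishes the proof. ∎

### C.2 Proof of Theorem 2

Let $\mathbb P_N$ be the empirical measure, $\mathbb G_N=\sqrt N(\mathbb P_N-P)$, and $F_{Nj}$ the marginal empirical distribution functions. Any function $a$ of $y_j$ with bounded variation satisfies
$$|(\mathbb P_N-P)a|\le TV(a)\sup|F_{Nj}-F_j(\cdot\,;\beta_o)|.\tag{12}$$
By Lemma 1 and A2, the first two $\beta$-derivatives of $A_{\beta,\kappa}$ are additive and bounded in $\mathbb K$ on $B_0\times\mathcal K$. They are also continuous in $\beta$ uniformly over $\mathcal K$.

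*(a)* Let $\Delta_N=\sup_{B_0\times\mathcal K}|(\mathbb P_N-P)\partial_\beta\ln h_{\beta,\kappa}|$. By (12),
$$\Delta_N\le\sum_j\Big\{C\sup|F_{Nj}-F_j(\cdot\,;\beta_o)|+\sup_{B_0}|(\mathbb P_N-P)s_j|\Big\}.$$
Each term involves one marginal sample only. Its mean is at most $C/\sqrt N$, by the Dvoretzky–Kiefer–Wolfowitz inequality and by the bracketing bound for Lipschitz classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35). So $E_P\Delta_N\le C/\sqrt N$ uniformly over copulas.

Put $D_{\beta,\kappa}=\ln(h_{\beta,\kappa}/h_{\beta_o,\kappa})$. By A2, the right side of (3) is twice continuously differentiable, is positive for $\beta\ne\beta_o$, and has a positive definite Hessian at $\beta_o$. It is thus at least $c|\beta-\beta_o|^2$ on $B_0$, for some $c>0$. Therefore
$$\mathbb P_ND_{\beta,\kappa}\le-c|\beta-\beta_o|^2+\Delta_N|\beta-\beta_o|.\tag{13}$$
Comparing $(\hat\beta,\hat\kappa)$ with $(\beta_o,\hat\kappa)$ gives $\mathbb P_ND_{\hat\beta,\hat\kappa}\ge-N^{-2}$. Hence $|\hat\beta-\beta_o|\le\Delta_N/c+1/(N\sqrt c)$, which proves (a).

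*(b)* The map $\beta\mapsto h_{\beta,\kappa}$ is twice continuously differentiable in $L^1$. Differentiating its marginals and its total mass shows that, under $h_{\beta_o,\kappa}$ and at $\beta_o$,
$$E[S_\kappa\mid Y_j]=s_j,\qquad ES_\kappa=0,\qquad E\,\partial_\beta^2\ln h_{\beta,\kappa}=-\mathcal I_\kappa.\tag{14}$$
The last two identities concern additive functions, so they hold under $P$ as well. The first gives $\mathcal I_\kappa\ge m^{-1}\sum_jI_j$.

By (12), equicontinuity and the dominated uniform law of large numbers, $\mathbb P_N\partial_\beta^2\ln h_{\beta,\kappa}+\mathcal I_\kappa\to0$ in probability, uniformly over $\mathcal K$ and over shrinking neighborhoods of $\beta_o$. Thus
$$N\,\mathbb P_ND_{\beta_o+t/\sqrt N,\kappa}=t'\mathbb G_NS_\kappa-\tfrac12t'\mathcal I_\kappa t+o_P(1),$$
uniformly over $\mathcal K$ and bounded $t$. Both $\sqrt N(\hat\beta-\beta_o)$ and $\mathcal I_{\hat\kappa}^{-1}\mathbb G_NS_{\hat\kappa}$ are $O_P(1)$, by the bound on $\Delta_N$. Comparing the criterion at these two values of $t$ gives
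$$\sqrt N(\hat\beta-\beta_o)=\mathcal I_{\hat\kappa}^{-1}\mathbb G_NS_{\hat\kappa}+o_P(1).\tag{15}$$

By (13), $\mathbb P_ND_{\hat\beta,\hat\kappa}=o_P(1)$. So $\hat\kappa$ maximizes $\mathbb P_N(\kappa+A_{\beta_o,\kappa})$ up to $o_P(1)$. This class of functions is Glivenko–Cantelli, by the assumption on $\mathcal K$ and (12). Hence $Q(\beta_o,\hat\kappa)$ tends to the supremum, and $h_{\beta_o,\hat\kappa}\to h_{\beta_o,\kappa_*}$ in $L^1$, in probability.

The ratios $\rho$ of Appendix A are uniformly bounded, so they also converge in $L^2(\prod_jf_j)$. The operators (8) and their inverses therefore converge in norm on $\mathbb H$. By (14), the additive components of $S_\kappa$ are $\mathcal T^{-1}(s_1,\ldots,s_m)$. It follows that $\mathcal I_{\hat\kappa}\to\mathcal I_{\kappa_*}$ and that the centered components of $S_{\hat\kappa}-S_{\kappa_*}$ tend to zero in $L^2$.

Those components have uniformly bounded variation, so they lie in a Donsker class. Hence $\mathbb G_N(S_{\hat\kappa}-S_{\kappa_*})=o_P(1)$ (van der Vaart, 1998, Example 19.11 and Lemma 19.24). Now (15) and the central limit theorem give (b).

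*(c)* Pinsker's inequality shows that $\kappa_*$ is pseudo-true, and the variance reduces to $\mathcal I^{-1}$, where $\mathcal I=\mathcal I_{\kappa_*}$. Write $S=S_{\kappa_*}=\sum_jS_j(Y_j)$.

Take any path through $P$ in the semiparametric model that is differentiable in quadratic mean with score $w$, and along which $\beta$ has velocity $b$. Then $E[w\mid Y_j]=s_j'b$, and (14) gives
$$E[Sw]=\sum_jE[S_js_j']\,b=\mathcal Ib.$$
So $\mathcal I^{-1}S$ is a gradient of $\beta$. It lies in the tangent space, because $S$ is the score of the submodel $\beta\mapsto h_{\beta,\kappa_*}$, which is differentiable in quadratic mean by A1–A2 and Lemma 1. It is therefore the efficient influence function. ∎

### C.3 Proof of Theorem 3(a)

Suppose $U_j$ is not independent of the rest for some $\gamma\in\Gamma_1$. Then $\omega_\gamma=\partial_j\partial_l\ln c_\gamma\not\equiv0$ for some $l\ne j$, since otherwise the density would factorize. This persists for nearby $\gamma$. As in Step 4 of C.1, we can choose a nonempty open $\Gamma_2\subset\Gamma_1$ on which $\omega_\gamma\not\equiv0$ and the $\gamma$-scores have constant rank modulo $\mathcal A$.

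Let $\mathfrak t$ be the space of fields $X=\sum_iv_i(u_i)\partial_i$, with analytic $v_i$, such that
$$X\ln c_\gamma\in\mathrm{span}\{\partial_\gamma\ln c_\gamma\}+\mathcal A\qquad\text{for all }\gamma\in\Gamma_2.$$
By (1) and (7), $\mathfrak t$ contains $\sum_iv_{iq}(u_i;\beta)\partial_i$ for all $q$ and all $\beta\in B_1$.

*Step 1: $\mathfrak t$ is closed under brackets.* Let $X\in\mathfrak t$. Constant rank and Cramer's rule give, near any point of $\Gamma_2$, a smooth vector field $\xi$ in $\gamma$ such that $(X+\xi)\ln c$ is additive in $u$. The operator $X+\xi$ maps smooth functions that are additive in $u$ to functions of the same kind. For a second pair $\tilde X,\tilde\xi$, the function
$$[X+\xi,\tilde X+\tilde\xi]\ln c=[X,\tilde X]\ln c+[\xi,\tilde\xi]\ln c$$
is therefore additive in $u$. The last term is a combination of $\gamma$-scores, so $[X,\tilde X]\in\mathfrak t$.

*Step 2: the $j$-th components form a finite-dimensional space.* Fix $\gamma\in\Gamma_2$, write $\omega=\omega_\gamma$, and pick $u^0$ with $\omega(u^0)\ne0$. The conditions
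$$X\ln c_\gamma\in\mathcal A,\qquad v_i(u_i^0)=0\ \text{ for all }i,\qquad v_l'(u_l^0)=0$$
define a subspace of $\mathfrak t$ of codimension at most $k+m+1$. For $X$ in this subspace, applying $\partial_j\partial_l$ to the first condition gives
$$\sum_iv_i\,\partial_i\omega+(v_j'+v_l')\,\omega=0.$$
On the line through $u^0$ in direction $j$, this reads $\partial_j(v_j\omega)=0$. Since $v_j(u_j^0)=0$, we get $v_j\omega=0$ on that line. So $v_j$ vanishes near $u_j^0$, and everywhere by analyticity. The $j$-th components of $\mathfrak t$ thus form a Lie algebra $\mathfrak t_j$ of dimension at most $k+m+1$.

*Step 3: conclusion.* Choose a basis $e_i$ of $\mathfrak t_j$ that is dual to evaluation at some points $w_i$. The identity
$$v_{jq}(u;\beta)=\sum_iv_{jq}(w_i;\beta)\,e_i(u)$$
holds for $\beta\in B_1$, and extends to the connected set $B$ by analyticity. Hence $\mathfrak g_j\subset\mathfrak t_j$ and $j\in M$.

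If $|M|\le1$, then at least $m-1$ coordinates are each independent of the rest. So $c_\gamma\equiv1$ on $\Gamma_1$, and A3(i) forces $k=0$. The PMLE is then the QMLE, which has the form (6), so the family is redundant. ∎

### C.4 Proof of Theorem 3(b)

Write $F_\beta(y)=(F_j(y_j;\beta))_{j\le m}$ and fix $\beta_*\in B$. By uniqueness in Lemma 1, the density (1) with copula (5) is the raked density at $\beta$ with kernel $\kappa_\alpha\circ g\circ F_\beta$.

By Proposition 1(a), on the coordinates in $M$ we have $F_\beta=\tau_\beta\circ F_{\beta_*}$ for some $\tau_\beta\in G$. The map $g\mapsto g\tau_\beta$ is a bijection of $G$. So at every $\beta$ the set of kernels is the same, namely
$$\mathcal K=\{\kappa_\alpha\circ g\circ F_{\beta_*}:\ \text{all }\alpha,\ g\in G\}.$$
Robustness follows from (3).

Increasing changes of variable preserve total variation, so $\mathcal K$ is bounded in $\mathbb K$. The seed is totally bounded in the supremum norm. Monotone maps into $[0,1]$ have finite $L^1$ bracketing numbers under any distribution. By the Lipschitz property, $\mathcal K$ has finite bracketing numbers in $L^1(P)$ for every $P$. It is thus Glivenko–Cantelli (van der Vaart, 1998, Theorem 19.4). ∎

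### C.5 Proof of Theorem 3(c)

For $j\in M$, take a compact interval in $(0,1)$ that contains no common zero of $\mathfrak g_j$. Let $\psi_j$ be smooth, equal to $0$ on the left of this interval and to $1$ on its right, with $\psi_j'>0$ inside. By A1, we can choose $\beta_o$, $q$, an index $l_0\in M$ and its interval so that $v_{l_0q}(\cdot\,;\beta_o)$ has no zero on that interval.

Use the single seed
$$\kappa(u)=\theta\sum_{i<j,\ i,j\in M}\psi_i(u_i)\psi_j(u_j),$$
with a small fixed $\theta\ne0$. The parameter space $\Gamma=G$ is diffeomorphic to $\mathbb R^k$, where $k\le3|M|$. Put $\eta_j=\psi_j\circ g_j$. For distinct $i,j\in M$ we have $\partial_i\partial_j\ln c_g=\theta\eta_i'\eta_j'\not\equiv0$. So no coordinate in $M$ is independent of the rest.

*Smoothness.* Locally in $g$, each $\eta_j$ equals $0$ or $1$ outside a fixed compact interval. So $g\mapsto\kappa\circ g$ is smooth into $\mathbb K$. Lemma 1 gives smoothness of the $a_j$ in $g$. Equation (2), solved for $a_j$, then gives joint smoothness in $(u,g)$. It also shows that $\partial_j\ln c_g$ is bounded and vanishes for $u_j$ outside a compact interval.

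*A3(i).* If the score vanishes in the direction $(v_j)\in\prod_{j\in M}\mathfrak g_j$, then $\sum_jv_j\partial_j(\kappa\circ g)$ is additive. For distinct $i,j\in M$, this gives
$$(v_i\eta_i')'\,\eta_j'+\eta_i'\,(v_j\eta_j')'=0.$$
Integration over $u_j$ yields $(v_i\eta_i')'=0$. Since $\eta_i'$ has compact support, $v_i\eta_i'=0$. By analyticity, $v_i=0$.

*A3(ii).* Suppose $c_{g^n}\to c_g$ in $L^1$. The log-densities are uniformly bounded, so they converge in $L^1$ too. By Helly's theorem, any subsequence has a further subsequence along which $\psi_j\circ g_j^n\to\chi_j$ pointwise, with $\chi_j$ nondecreasing and $[0,1]$-valued.

Let a superscript $\circ$ denote centering under Lebesgue measure. Integrating the log-densities over the other coordinates and centering in $u_i$ and $u_j$ gives
$$\chi_i^\circ(u_i)\chi_j^\circ(u_j)=\eta_i^\circ(u_i)\eta_j^\circ(u_j)\quad\text{almost everywhere}.$$
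So $\chi_i=\lambda_i\eta_i+\text{const}$, with $\lambda_i\lambda_j=1$. Monotonicity and the range give $0\le\lambda_i\le1$. Hence $\lambda_i=1$ and $\chi_i=\eta_i$, everywhere because $\eta_i$ is continuous.

Thus $g_i^n\to g_i$ pointwise on the interval where $\eta_i'>0$. By Appendix B, an element of $G_i$ is a continuous function of its values at three nearby points of that interval. So $g^n\to g$.

*A3(iii).* With $\tau_t=F_{\beta+t}\circ F_\beta^{-1}$, the divergence equals
$$\sum_jKL\big(f_j(\cdot\,;\beta),f_j(\cdot\,;\beta+t)\big)+\int c_g\,(\ln c_g-\ln c_g\circ\tau_t).$$
The first term is differentiable in $t$ by A2. The second is differentiable by the properties of $\partial_j\ln c_g$ shown above. The sum is nonnegative and vanishes at $t=0$, so it is $o(|t|)$.

*Non-redundancy.* Let the truth be the member with $\beta=\beta_o$ and $g$ the identity. By part (b) and Theorem 2, the PMLE has asymptotic variance $\mathcal I^{-1}$, and $S=\sum_j(s_j+\partial_\beta a_j)$. For $\varphi$ as in (6), (14) gives $E\varphi S'=\mathrm{Id}$. Therefore
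$$\mathrm{Var}\,\varphi-\mathcal I^{-1}=\mathrm{Var}(\varphi-\mathcal I^{-1}S).$$
Suppose the right side is zero. Then each $\partial_\beta a_j$ is almost everywhere an affine function of $s_j$, which is analytic in $y_j$. By (2), $\partial_\beta a_j$ is constant near the left end of $\mathcal Y_j$, where the kernel does not vary with $y_j$. So it is constant almost everywhere, and $S=\sum_js_j$.

Now (14) gives $\sum_{l\ne j}E[s_l\mid Y_j]=0$. In particular,
$$\sum_{l\ne j}E[s_l\,\psi_j(U_j)]=0,\qquad j\in M.\tag{16}$$
By Lemma 1, the true copula density is $1+\theta\sum_{i<j}\psi_i^\circ\psi_j^\circ+O(\theta^2)$, uniformly on the cube. The left side of (16) is therefore
$$\theta\,\mathrm{Var}(\psi_j)\sum_{l\in M\setminus\{j\}}b_l+O(\theta^2),\qquad b_l=E[s_l\,\psi_l(U_l)].$$
Integration by parts shows that component $q$ of $b_{l_0}$ is $-\int\psi_{l_0}'(u)\,v_{l_0q}(u;\beta_o)\,du\ne0$.

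Since $|M|\ge2$, the sums $\sum_{l\in M\setminus\{j\}}b_l$ vanish for every $j\in M$ only if every $b_l$ vanishes. So (16) fails for all small $\theta\ne0$. The family is then non-redundant, and the proof of Theorem 3 is complete. ∎

## References

Battey, H. S. and Reid, N. (2024). On the role of parametrization in models with a misspecified nuisance component. arXiv:2402.05708.

Brillinger, D. R. (1963). Necessary and sufficient conditions for a statistical problem to be invariant under a Lie group. *Annals of Mathematical Statistics* 34, 492–500.

Carlier, G. and Laborde, M. (2020). A differential approach to the multi-marginal Schrödinger system. *SIAM Journal on Mathematical Analysis* 52, 709–717.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3, 146–158.

Fitzmaurice, G. M. and Laird, N. M. (1993). A likelihood-based method for analysing longitudinal binary responses. *Biometrika* 80, 141–151.

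Gouriéroux, C., Monfort, A. and Trognon, A. (1984). Pseudo maximum likelihood methods: theory. *Econometrica* 52, 681–700.

Gouriéroux, C., Monfort, A. and Zakoïan, J.-M. (2019). Consistent pseudo-maximum likelihood estimators and groups of transformations. *Econometrica* 87, 327–345.

Holland, P. W. and Wang, Y. J. (1987). Dependence function for continuous bivariate densities. *Communications in Statistics: Theory and Methods* 16, 863–876.

Lie, S. (1880). Theorie der Transformationsgruppen I. *Mathematische Annalen* 16, 441–528.

Medovikov, I., Panchenko, V. and Prokhorov, A. (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

Newey, W. K. and Steigerwald, D. G. (1997). Asymptotic bias for quasi-maximum-likelihood estimators in conditional heteroskedasticity models. *Econometrica* 65, 587–599.

Olver, P. J. (1995). *Equivalence, Invariants, and Symmetry*. Cambridge University Press.

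Palais, R. S. (1957). A global formulation of the Lie theory of transformation groups. *Memoirs of the American Mathematical Society* 22.

Peng, H. and Schick, A. (n.d.). Improving efficient marginal estimators in bivariate models with parametric marginals. Manuscript.

Prokhorov, A. and Schmidt, P. (2009). Likelihood-based estimation in a panel setting: robustness, redundancy and validity of copulas. *Journal of Econometrics* 153, 93–104.

Sei, T. and Yano, K. (2024). Minimum information dependence modeling. *Bernoulli* 30. arXiv:2206.06792.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* 50, 1–25.

Zhao, L. P., Prentice, R. L. and Self, S. G. (1992). Multivariate mean parameter estimation by using a partly exponential model. *Journal of the Royal Statistical Society B* 54, 805–811.
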